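\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{mydef}{Definition}[section]
\theoremstyle{definition}
\newtheorem{myex}{Example}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bF}{\mathbf{F}}
\title{\bf Linear Quadratic Stackelberg Stochastic Differential Games: Closed-Loop Solvability beyond Riccati Blow-Up}
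\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad Li and Shi stated that the leader's Riccati equation must be solvable if a linear quadratic Stackelberg stochastic differential game, with deterministic coefficients and possibly indefinite weights, is closed-loop solvable. We disprove this statement and find how much convexity restores its conclusion. For every nonempty compact set $\Sigma\subset(0,T)$ we construct a smooth scalar game with uncontrolled diffusion which is closed-loop solvable from precisely the initial times outside $\Sigma$. Hence no terminal value problem with pointwise side conditions characterizes closed-loop solvability. In a second game the Riccati solution blows up although the game is closed-loop solvable from every initial time. We then let both players control the diffusion, with bounded coefficients and a uniformly convex follower. The Riccati equation is solvable if the convexity constant of the leader's cost exceeds $K\|D_1\|_\infty^2$, where $D_1$ is the follower's coefficient in the diffusion and $K$ depends only on bounds for the data. The order $\|D_1\|_\infty^2$ is sharp, even among closed-loop solvable games.

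\section{Introduction}

We begin with the notation. Fix $T>0$ and write $\tau=T-s$ for the time remaining at $s$. Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\mathbb F=\{\cF_t\}$. The set of symmetric $n\times n$ matrices is $\mathbb S^n$, and $|\cdot|$ is the Euclidean or the operator norm. For $i=1,2$, $\cU_i[t,T]$ is the space of progressively measurable $\R^{m_i}$-valued processes with $\|u\|^2=\E\int_t^T|u|^2ds<\infty$. Solutions of stochastic equations are always adapted and square integrable.

For an initial pair $(t,x_0)\in[0,T)\times\R^n$, consider the {\it stochastic differential equation} (SDE)
\begin{equation}\label{state}
dx=(Ax+B_1u_1+B_2u_2)ds+(Cx+D_1u_1+D_2u_2)dW,\qquad x(t)=x_0,
\end{equation}
and the cost functionals
\begin{equation}\label{cost}
J_i(t,x_0;u_1,u_2)=\E\bigg\{\int_t^T\big[\langle Q_ix,x\rangle+\langle R_iu_i,u_i\rangle\big]ds+\langle G_ix(T),x(T)\rangle\bigg\},\quad i=1,2.
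\end{equation}
The coefficients are deterministic, and the weights are symmetric but may be indefinite. Player 2, the leader, announces $u_2\in\cU_2[t,T]$. Player 1, the follower, responds with the minimizer $\bar u_1[u_2]$ of $J_1$. The leader minimizes
$$\hat J_2(t,x_0;u_2)=J_2(t,x_0;\bar u_1[u_2],u_2).$$
This is a {\it linear quadratic} (LQ) {\it Stackelberg stochastic differential game}.

Deterministic games of this kind were treated by Simaan and Cruz \cite{SC}. Yong \cite{Yong} wrote the leader's stochastic problem as the control of a {\it forward-backward SDE} (FBSDE), and obtained a feedback representation provided that a Riccati equation of size $2n$ is solvable. Existence results under sign or structural conditions are given by Bensoussan et al.\ \cite{BCS} and Hu et al.\ \cite{HJX}. Sun et al.\ \cite{SWW} solved the zero-sum game under uniform convexity and concavity, using the indefinite backward LQ theory of \cite{SWX}. They also remarked that Riccati solvability is not necessary for an open-loop equilibrium. The leader's problem is time-inconsistent, and time-consistent alternatives are studied by Wang et al.\ \cite{WYZ} and L\"u et al.\ \cite{LMW}. For simultaneous play, it is known that a blow-up need not destroy an open-loop Nash equilibrium (Engwerda \cite{Eng}) or a saddle point with unbounded gains (Bernhard \cite{Ber}).

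Closed-loop solvability is a stronger requirement: one square integrable gain has to be optimal for all initial states. With a single player it is equivalent to regular solvability of the Riccati equation (Sun and Yong \cite{SY}, Sun et al.\ \cite{SLY}). Li and Shi \cite{LS} introduced this notion for (\ref{state})--(\ref{cost}) with $D_1=D_2=0$. Their Theorem 4.2 states that closed-loop solvability on $[0,T]$ yields a solution of the leader's Riccati equation on $[0,T]$. They ask for a full characterization and propose an extension to controlled diffusions. Necessary conditions of the same type are stated for larger classes of games in \cite{LS2,LS3}.

We examine how far such a necessary condition can hold. It already fails for
$$dx=(u_1+u_2)ds,\qquad J_1=\E\Big[\int_0^3u_1^2ds+x(3)^2\Big],\qquad J_2=\E\Big[\int_0^3u_2^2ds-4x(3)^2\Big].$$
Here the feedback $u_2=x$ produces the unique optimal control for every initial state, while the Riccati solution has a pole at $s=2$ (Example \ref{ex}). Our main results are as follows.

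(a) In the model of \cite{LS}, the set of initial times from which the game is not closed-loop solvable can be any nonempty compact subset of $(0,T)$ (Theorem \ref{thmA}). This excludes a characterization by any other backward equation with pointwise side conditions as well.

(b) Closed-loop solvability from {\it every} initial time still does not imply Riccati solvability (Theorem \ref{thmB}).

(c) Let $\lambda=\inf_{\|u\|=1}\hat J_2(0,0;u)$. Consider the games with a uniformly convex follower and data bounded by a fixed $M\geqslant4$, in the sense of (H1)--(H2) below. Let $\lambda^*(\delta)$ be the supremum of $\lambda$ over those which have $\|D_1\|_\infty\leqslant\delta$ and no solution of the leader's Riccati equation on $[0,T]$. Theorems \ref{thmC} and \ref{thmD} give
\begin{equation}\label{threshold}
\tfrac45\,\delta^2\leqslant\lambda^*(\delta)\leqslant K(M)\,\delta^2,\qquad 0<\delta\leqslant\tfrac12 .
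\end{equation}
The lower bound comes from closed-loop solvable games with constant coefficients. Moreover, $\lambda>0$ and blow-up coexist on a nonempty open set of coefficients. This is in contrast with one-player problems \cite{SLY,SWX} and zero-sum games \cite{SWW}, where uniform convexity suffices to solve the Riccati equations.

Section 2 recalls the leader's problem and its Riccati equation. Section 3 proves (a) and (b), Section 4 proves (c), and Section 5 concludes.

\section{Preliminaries}

The following assumptions are in force throughout.

\textbf{(H1)} The coefficients in (\ref{state})--(\ref{cost}) are deterministic, measurable and bounded by $M$, and $T\leqslant M$.

\textbf{(H2)} The follower's Riccati equation
$$\dot P^1+P^1A+A^\top P^1+C^\top P^1C+Q_1-\Theta_1^\top\hat R_1\Theta_1=0,\qquad P^1(T)=G_1,$$
where $\hat R_1=R_1+D_1^\top P^1D_1$ and $\Theta_1=-\hat R_1^{-1}(B_1^\top P^1+D_1^\top P^1C)$, has a symmetric solution on $[0,T]$ with $|P^1|\leqslant M$ and $\hat R_1\geqslant M^{-1}I$.

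By \cite{SLY} (see also \cite[Proposition 3.1]{SWW}), the follower then has a unique response to $u=u_2$, namely
$$\bar u_1=\Theta_1x-\hat R_1^{-1}(B_1^\top\eta+D_1^\top\zeta+D_1^\top P^1D_2u),$$
where
\begin{equation}\label{leader}
\left\{\begin{aligned}
dx&=(\hat Ax+F_1\eta+H\zeta+\hat Bu)ds+(\hat Cx+H^\top\eta+L\zeta+\hat Du)dW,& x(t)&=x_0,\\
d\eta&=-(\hat A^\top\eta+\hat C^\top\zeta+F_2u)ds+\zeta dW,&\eta(T)&=0,
\end{aligned}\right.
\end{equation}
and
\begin{gather*}
\hat A=A+B_1\Theta_1,\qquad \hat C=C+D_1\Theta_1,\\
F_1=-B_1\hat R_1^{-1}B_1^\top,\qquad H=-B_1\hat R_1^{-1}D_1^\top,\qquad L=-D_1\hat R_1^{-1}D_1^\top,\\
\hat B=B_2+HP^1D_2,\qquad \hat D=D_2+LP^1D_2,\qquad F_2=P^1B_2+\hat C^\top P^1D_2 .
\end{gather*}

\textbf{Problem (SLQ)$_l$.} Given $(t,x_0)$, minimize $\hat J_2(t,x_0;u)$ over $u\in\cU_2[t,T]$, subject to (\ref{leader}).

We denote the infimum by $V_2(t,x_0)$ and put
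$$\lambda(t)=\inf\big\{\hat J_2(t,0;u):u\in\cU_2[t,T],\ \|u\|=1\big\},\qquad\lambda=\lambda(0).$$
If $V_2(t,x_0)>-\infty$ for some $x_0$, then $\lambda(t)\geqslant0$, by scaling $u$. If $\lambda(t)>0$, then every $x_0$ has a unique optimal control.

\begin{mydef}\label{def}
Problem (SLQ)$_l$ is closed-loop solvable on $[t,T]$ if there is a gain $\Theta\in L^2(t,T;\R^{m_2\times n})$ with the following properties.

(i) For all $x_0\in\R^n$ and $v\in\cU_2[t,T]$, the FBSDE (\ref{leader}) with $u=\Theta x+v$ has a unique solution.

(ii) For all $x_0\in\R^n$, the outcome $u=\Theta x$ obtained with $v=0$ attains $V_2(t,x_0)$.
\end{mydef}

Three classes of strategies occur in \cite{LS}: feedbacks of $x$ (Definition 2.3), of $(x,\eta)$ (Definition 4.1), and of $x$ and an adjoint process $p$ (Theorem 4.2). A gain as in Definition \ref{def}, completed by zero gains on $\eta$ or $p$, is optimal in each class. A game with value $-\infty$ has no optimal control at all. So our examples do not depend on the choice among these notions.

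Following \cite{Yong}, we double the dimension. Let
\begin{gather*}
\cA={\rm diag}(\hat A,\hat A),\quad \cC={\rm diag}(\hat C,\hat C),\quad \cQ={\rm diag}(Q_2,0),\quad \cG={\rm diag}(G_2,0),\\
\bF_1=\begin{pmatrix}0&F_1\\F_1&0\end{pmatrix},\quad
\cH=\begin{pmatrix}0&H\\H&0\end{pmatrix},\quad
\cL=\begin{pmatrix}0&L\\L&0\end{pmatrix},\\
\cB=\begin{pmatrix}\hat B\\0\end{pmatrix},\quad
\cD=\begin{pmatrix}\hat D\\0\end{pmatrix},\quad
\bF_2=\begin{pmatrix}0\\F_2\end{pmatrix}.
\end{gather*}
For the column vectors $X=(x,p)$, $Y=(q,\eta)$, $Z=(k,\zeta)$ and $X_0=(x_0,p_0)$, consider
\begin{equation}\label{big}
\left\{\begin{aligned}
dX&=(\cA X+\bF_1Y+\cH Z+\cB u)ds+(\cC X+\cH^\top Y+\cL Z+\cD u)dW,\\
dY&=-(\cQ X+\cA^\top Y+\cC^\top Z+\bF_2u)ds+ZdW,\\
X(t)&=X_0,\qquad Y(T)=\cG X(T).
\end{aligned}\right.
\end{equation}
For given $u$, one solves successively for $(\eta,\zeta)$, $x$, $(q,k)$ and $p$. The solution is therefore unique, and the standard linear estimates give
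\begin{equation}\label{est}
\E\sup_{s}\big(|X(s)|^2+|Y(s)|^2\big)+\|Z\|^2\leqslant K\big(\E|X_0|^2+\|u\|^2\big),
\end{equation}
also for $\cF_t$-measurable $X_0$. Here and below, $K,K_0,K_1,K_2$ depend only on $M$. Note that $R_2$ does not occur in (\ref{big}). Define
$$g[X_0,u]=R_2u+\bF_2^\top X+\cB^\top Y+\cD^\top Z .$$

\begin{mypro}\label{dual}
Let $\mathcal I(u)=\hat J_2(t,x_0;u)+2\E\langle p_0,\eta(t)\rangle$. For $u,v\in\cU_2[t,T]$,
$$\mathcal I(u+v)=\mathcal I(u)+2\E\int_t^T\langle g[X_0,u],v\rangle ds+\hat J_2(t,0;v).$$
In particular, $\hat J_2(t,0;u)=\E\int_t^T\langle g[0,u],u\rangle ds$.
\end{mypro}

{\it Proof.} Let $(x^v,\eta^v,\zeta^v)$ solve (\ref{leader}) with control $v$ and initial state $0$. It\^o's formula for $\langle q,x^v\rangle-\langle p,\eta^v\rangle$ gives
$$\E\Big[\langle G_2x(T),x^v(T)\rangle+\int_t^T\langle Q_2x,x^v\rangle ds+\langle p_0,\eta^v(t)\rangle\Big]=\E\int_t^T\langle F_2^\top p+\hat B^\top q+\hat D^\top k,v\rangle ds .$$
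Expanding $\mathcal I(u+v)$ proves the identity. For the last claim take $X_0=0$ and $v=u$. $\qquad\Box$

\vspace{1mm}

For $P\in\mathbb S^{2n}$ with $I-P\cL$ invertible, put
$$S=(I-P\cL)^{-1}P,\quad \cC_P=\cC+\cH^\top P,\quad R_P=R_2+\cD^\top S\cD,\quad \Gamma=\cB^\top P+\bF_2^\top+\cD^\top S\cC_P .$$
The matrix $S=P(I-\cL P)^{-1}$ is symmetric. The {\it leader's Riccati equation} is
\begin{equation}\label{RE}
\dot P+P\cA+\cA^\top P+P\bF_1P+\cC_P^\top S\cC_P+\cQ-\Gamma^\top R_P^{-1}\Gamma=0,\qquad P(T)=\cG .
\end{equation}
A {\it solution} on $[t,T]$ is an absolutely continuous symmetric function $P=\left(\begin{smallmatrix}P_1&P_2\\P_2^\top&P_4\end{smallmatrix}\right)$ which satisfies (\ref{RE}) a.e., and for which $(I-P\cL)^{-1}$ and $R_P^{-1}$ are essentially bounded. The equation is uniformly Lipschitz in a tube around a solution. Hence solutions are unique, and they persist under small $L^\infty$ perturbations of the coefficients. For $D_1=D_2=0$ we have $S=P$, $\cC_P=\cC$ and $R_P=R_2$, and (\ref{RE}) is the equation in \cite[Theorem 4.2]{LS}.

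\begin{mypro}\label{decouple}
Let $P$ solve (\ref{RE}) on $[t,T]$. Let $X_0\in\R^{2n}$, and let $f\in L^2(t,T;\R^{m_2})$ be deterministic. Put $N=\cB^\top+\cD^\top S\cH^\top$ and define $\varphi$ by
$$\dot\varphi+(\cA^\top+P\bF_1+\cC_P^\top S\cH^\top-\Gamma^\top R_P^{-1}N)\varphi+\Gamma^\top R_P^{-1}f=0,\qquad\varphi(T)=0 .$$
Then there is $u\in\cU_2[t,T]$ with $g[X_0,u]=f$, for which
\begin{equation}\label{ansatz}
u=R_P^{-1}(f-\Gamma X-N\varphi),\qquad Y=PX+\varphi,\qquad Z=S(\cC_PX+\cH^\top\varphi+\cD u).
\end{equation}
\end{mypro}

{\it Proof.} Insert (\ref{ansatz}) in the forward equation of (\ref{big}). This gives a linear SDE with bounded coefficients, which defines $X$ and hence $u,Y,Z$. Since $S=P+P\cL S$, the diffusion coefficient of $Y$ is $Z$. The sum of its drift and $\cQ X+\cA^\top Y+\cC^\top Z+\bF_2u$ is
$$(\dot P+P\cA+\cA^\top P+P\bF_1P+\cC_P^\top S\cC_P+\cQ)X+\Gamma^\top u+\dot\varphi+(\cA^\top+P\bF_1+\cC_P^\top S\cH^\top)\varphi=0 .$$
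Thus (\ref{big}) holds, and $g[X_0,u]=R_Pu+\Gamma X+N\varphi=f$. $\qquad\Box$

\section{LQ problem of the leader with uncontrolled diffusion}

In this section $n=m_1=m_2=1$, $C$ is an arbitrary real constant, and
\begin{equation}\label{class}
D_i=0,\quad B_i=R_i=1,\quad A=-\tfrac12C^2,\quad Q_1=0,\quad G_1=\gamma\neq0,\quad 1+\gamma T>0 .
\end{equation}
The weight $Q_2$ will be smooth, so these games satisfy the assumptions of \cite{LS}. We have $P^1=\gamma/(1+\gamma\tau)$. In the variables $y=P^1x+\eta$ and $z=P^1Cx+\zeta$, the response is $\bar u_1=-y$, and (\ref{leader}) reads
\begin{equation}\label{xy}
dx=(Ax-y+u)ds+CxdW,\qquad dy=-(Ay+Cz)ds+zdW,\qquad y(T)=\gamma x(T).
\end{equation}

We complete the square in the pair $(x,y)$. The idea of treating the backward component as a second state comes from \cite{LZ,HJX}. We use it in reverse: we prescribe the coefficient $c$ of $y^2$ and derive the weight $Q_2$ from it. Let
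$$c_\gamma(s)=\frac{(1+\gamma\tau)^2}{\gamma^2\tau},\qquad\mbox{so that}\qquad\dot c_\gamma=\frac1{(\gamma\tau)^2}-1 .$$

\textbf{(S)} The function $c\in C^\infty[0,T)$ satisfies $c\geqslant0$ and $\dot c>-1$, and $c=c_\gamma+G_2/\gamma^2$ near $T$.

Given such a function, define
\begin{equation}\label{design}
h=\frac{{\rm sgn}\,\gamma}{\sqrt{1+\dot c}},\qquad Q_2=\frac{\ddot h}{h},\qquad a=-\frac{\dot h}{h},\qquad b=-1-\frac1h,
\end{equation}
and $\Phi(s,x,y)=a(s)x^2+2b(s)xy+c(s)y^2$. Near $T$ we have $h=\gamma\tau$. So $Q_2$ vanishes there, and $Q_2\in C^\infty[0,T]$.

\begin{mypro}\label{scalar}
Let (\ref{class}), (S) and (\ref{design}) hold, and let $t\in[0,T)$.

(i) For every $x_0$, $V_2(t,x_0)=\inf_{\kappa\in\R}\Phi(t,x_0,\kappa)$. In particular, $\lambda(t)\geqslant0$.

(ii) If $\Phi(t,1,\cdot)$ has a minimizer $\kappa$ with $\gamma\kappa>0$, then Problem (SLQ)$_l$ is closed-loop solvable on $[t,T]$ with a gain in $C^\infty[t,T]$.

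(iii) If $c(t)>0$ and $c>0$ a.e., then the optimal control from $(t,x_0)$ is unique.

(iv) If $c(t)=0$, then (\ref{RE}) has no solution on $[t,T]$.
\end{mypro}

{\it Proof.} (i) Since $2A+C^2=0$, the drifts of $x^2$, $xy$ and $y^2$ are $2x(u-y)$, $y(u-y)$ and $(z-Cy)^2$, respectively. From (\ref{design}),
$$\dot a+Q_2=a^2,\qquad \dot b-a=ab,\qquad \dot c-2b=b^2 .$$
Hence the drift of $\Phi(s,x,y)$, increased by $Q_2x^2+u^2$, equals $(u+ax+by)^2+c(z-Cy)^2$. Near $T$,
$$\Phi(s,x,y)=\frac{\eta^2}{\tau(P^1)^2}+\frac{G_2}{\gamma^2}y^2 .$$
The backward equation in (\ref{leader}) gives $\E\eta(s)^2\leqslant K\tau\,\E\int_s^Tu^2$. Therefore $\E\Phi(s,x(s),y(s))\to G_2\E x(T)^2$ as $s\uparrow T$. Apply It\^o's formula on $[t,s]$ and let $s\uparrow T$. By monotone convergence,
\begin{equation}\label{square}
\hat J_2(t,x_0;u)=\E\Phi(t,x_0,y(t))+\E\int_t^T\big[(u+ax+by)^2+c(z-Cy)^2\big]ds .
\end{equation}
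This proves $V_2(t,x_0)\geqslant\inf_\kappa\Phi(t,x_0,\kappa)$.

Conversely, for $\kappa\in\R$ put
$$\chi(s)=h(s)\Big[\frac{x_0}{h(t)}+\kappa\int_t^s\frac{d\sigma}{h(\sigma)^2}\Big],\qquad \mathcal E(s)=e^{C(W(s)-W(t))-C^2(s-t)} .$$
Near $T$ the integral is a constant plus $1/(\gamma h)$. So $\chi\in C^\infty[t,T]$ and $\chi(T)=\kappa/\gamma$. Also $\dot\chi+\kappa=-a\chi-b\kappa$ and $d\mathcal E=A\mathcal Eds+C\mathcal EdW$. It follows that
\begin{equation}\label{traj}
x=\chi\mathcal E,\qquad y=\kappa\mathcal E,\qquad z=Cy,\qquad u=(\dot\chi+\kappa)\mathcal E
\end{equation}
solves (\ref{xy}) and makes the integrand in (\ref{square}) vanish. Its cost is $\Phi(t,x_0,\kappa)$.

(ii) Take $\chi$ with $x_0=1$. Since $h$ and $\kappa$ have the sign of $\gamma$, we have $\chi>0$ on $[t,T]$. Put
$$\Theta=\frac{\dot\chi+\kappa}{\chi},\qquad\rho=\frac\kappa\chi,\qquad\mbox{so that}\qquad\dot\rho=\rho^2-\rho\Theta,\quad\rho(T)=\gamma .$$
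For $u=\Theta x+v$, the substitution $\phi=y-\rho x$, $\psi=z-\rho Cx$ turns (\ref{xy}) into
\begin{align*}
d\phi&=-[(A-\rho)\phi+C\psi+\rho v]ds+\psi dW,\qquad\phi(T)=0,\\
dx&=[(A+\Theta-\rho)x-\phi+v]ds+CxdW .
\end{align*}
This system is decoupled and has a unique solution. For $v=0$ and initial state $x_0$, the solution is $x_0$ times (\ref{traj}). It is optimal by (i).

(iii) By (\ref{square}), an optimal control has $y(t)=-b(t)x_0/c(t)$, $z=Cy$ and $u=-ax-by$. The first two relations determine $y$. The third then determines $x$ and $u$ on $[t,T)$.

(iv) Suppose that a solution exists, and take $X_0=(0,1)$. Proposition \ref{decouple} gives a control with $g[X_0,u]=0$. Since $\lambda(t)\geqslant0$, Proposition \ref{dual} shows that it minimizes $\hat J_2(t,0;u)+2\E\eta(t)$. But along (\ref{traj}) with $x_0=0$, this functional equals $c(t)\kappa^2+2\kappa=2\kappa$, which is unbounded below. $\qquad\Box$

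\begin{myex}\label{ex}
Let $\gamma=1$, $G_2=-4$ and $c=c_1-4=(1-\tau)^2/\tau$. Then $h=\tau$, $Q_2=0$ and $b<0$. For every $T\neq1$ the game is closed-loop solvable on $[0,T]$, with a unique optimal control. For $T=3$ we find $\kappa=1$, $\chi\equiv1$ and $\Theta\equiv1$.

For later use we solve (\ref{RE}) for this game with $R_2=r>0$ in place of $1$. With $\tilde P_2=P_2+P^1$, the equation is
$$\dot P_1=2P_1\tilde P_2+\frac{P_1^2}{r},\qquad \dot{\tilde P}_2=\tilde P_2^2+P_1P_4+\frac{P_1\tilde P_2}{r},\qquad \dot P_4=2\tilde P_2P_4+\frac{\tilde P_2^2}{r},$$
with terminal values $-4$, $1$ and $0$. Its solution is
\begin{equation}\label{explicit}
P_1=-\frac{4r}{\Delta},\qquad\tilde P_2=\frac{r(1+\tau)}{\Delta},\qquad P_4=-\frac{\tau}{\Delta},\qquad\Delta=r(1+\tau)^2-4\tau .
\end{equation}
For $r=1$ we get $\Delta=(1-\tau)^2$. So the conclusion of \cite[Theorem 4.2]{LS} fails for every $T>1$.
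\end{myex}

\begin{Remark}
The proof in \cite{LS} applies the stationarity condition $g=0$ to all $2n$ columns of a fundamental matrix of the closed-loop system. Optimality supplies it only for $X_0=(x_0,0)$. In Example \ref{ex}, the feedback $u=\Theta x$ and $X_0=(0,1)$ give $x=\eta=q=u=0$, and thus $g=P^1p\neq0$.
\end{Remark}

The single exceptional time in this example can be replaced by any compact set.

\begin{mythm}\label{thmA}
Let $T>0$, $C\in\R$, and let $\Sigma\subset(0,T)$ be nonempty and compact. There is $Q_2\in C^\infty[0,T]$ such that the game (\ref{class}) with $G_1=1$ and $G_2=0$ has the following properties.

(i) For $t\in[0,T)\setminus\Sigma$, Problem (SLQ)$_l$ is closed-loop solvable on $[t,T]$ with a smooth gain. If $\Sigma$ has measure zero, the optimal control is unique.

(ii) For $t\in\Sigma$, we have $V_2(t,x_0)=-\infty$ for all $x_0\neq0$, and (\ref{RE}) has no solution on $[t,T]$.
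\end{mythm}

{\it Proof.} Every closed set is the zero set of a nonnegative smooth function. Choose such a function $f$ for $\Sigma$, scaled so that $f\leqslant1$ and $|\dot f|<1$ on $[0,T]$. Fix $\max\Sigma<t_1<t_2<T$. Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $[0,t_1]$ and to $1$ on $[t_2,T]$. Put $c=(1-\vartheta)f+\vartheta c_1$. As $c_1\geqslant4$ and $\dot c_1>-1$,
$$\dot c=(1-\vartheta)\dot f+\vartheta\dot c_1+\dot\vartheta\,(c_1-f)>-1 .$$
Thus (S) holds, and $\{c=0\}=\Sigma$. Define $Q_2$ by (\ref{design}). Here $h>0$, so $b<-1$.

For $t\notin\Sigma$, the minimizer of $\Phi(t,1,\cdot)$ is $-b(t)/c(t)>0$. For $t\in\Sigma$ and $x_0\neq0$, the function $\Phi(t,x_0,\cdot)$ is affine and not constant. All claims now follow from Proposition \ref{scalar}. $\qquad\Box$

\begin{Remark}
Suppose that a criterion consists of the solvability of a terminal value problem, with pointwise side conditions and integrability requirements, as the one-player criterion of \cite{SY,SLY} does. If it holds on $[0,T]$, then it holds on $[t,T]$ by restriction. Closed-loop solvability does not have this property, so no such criterion is equivalent to it. The controls (\ref{traj}) use only the increments of $W$ after $t$, so it makes no difference whether the restarted game retains $\cF_t$.
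\end{Remark}

One might try to recover the necessary condition by requiring solvability from all initial times. This fails too.

\begin{mythm}\label{thmB}
Let $0<t_0<T$ and $C\in\R$. There is $Q_2\in C^\infty[0,T]$ such that the game (\ref{class}) with $G_1=-1/(2T)$ and $G_2=0$ is closed-loop solvable on $[t,T]$ for every $t\in[0,T)$, while (\ref{RE}) has no solution on $[t_0,T]$.
\end{mythm}

{\it Proof.} For $\gamma=-1/(2T)$ we have $c_\gamma>0$ and $\dot c_\gamma\geqslant3$ on $[0,T)$. Let $\vartheta$ be smooth and nondecreasing, with zero set $[0,t_0]$ and equal to $1$ near $T$. Then $c=\vartheta c_\gamma$ satisfies (S). Define $Q_2$ by (\ref{design}). Now $h<0$, so $b=\sqrt{1+\dot c}-1$.

For $t>t_0$, both $c(t)$ and $\dot c(t)$ are positive, and the minimizer $-b(t)/c(t)$ is negative. For $t\leqslant t_0$ we have $b(t)=c(t)=0$, so $\kappa=-1$ is a minimizer. In both cases Proposition \ref{scalar} (ii) applies. Part (iv) applies at $t_0$. $\qquad\Box$

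\section{LQ problem of the leader with controlled diffusion}

We return to the general game under (H1)--(H2), and put $\delta=\|D_1\|_\infty$. Then $|L|\leqslant M\delta^2$.

With one player, convexity passes from $[0,T]$ to $[t,T]$ because a control can be extended by zero. Here the follower would react to such a control before time $t$. The leader can suppress this reaction by multiplying the control by a random sign which is revealed just before $t$. What remains is the follower's reaction through the diffusion, and it has size at most of order $\delta^2$.

\begin{mypro}\label{sign}
For all $t\in[0,T)$, we have $\lambda(t)\geqslant\lambda-K_1\delta^2$.
\end{mypro}

{\it Proof.} Let $t>0$ and $u\in\cU_2[t,T]$ with $\|u\|=1$. Let $(\eta,\zeta)$ be the corresponding backward component on $[t,T]$. For $0<\epsilon<t$ put
$$\xi_\epsilon={\rm sgn}\big(W(t)-W(t-\epsilon)\big),\qquad u_\epsilon=\xi_\epsilon u\,1_{[t,T]}\in\cU_2[0,T].$$
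Let $(x_\epsilon,\eta_\epsilon,\zeta_\epsilon)$ solve (\ref{leader}) with control $u_\epsilon$ and initial pair $(0,0)$. Since $\|u_\epsilon\|=1$, these processes are bounded by (\ref{est}), uniformly in $\epsilon$. On $[t,T]$ we have $\eta_\epsilon=\xi_\epsilon\eta$. Hence
$$\eta_\epsilon(t-\epsilon)=\E[\xi_\epsilon\eta(t)\,|\,\cF_{t-\epsilon}]+\E\Big[\int_{t-\epsilon}^t(\hat A^\top\eta_\epsilon+\hat C^\top\zeta_\epsilon)ds\,\Big|\,\cF_{t-\epsilon}\Big].$$
The second term is $O(\sqrt\epsilon)$ in $L^2(\Omega)$. Since $\E[\xi_\epsilon|\cF_{t-\epsilon}]=0$, the $L^2$ norm of the first term is at most that of $\eta(t)-\E[\eta(t)|\cF_{t-\epsilon}]$. This tends to $0$ by martingale convergence, because $\cF_{t-}=\cF_t$. The linear estimates on $[0,t-\epsilon]$, where $u_\epsilon=0$, now give
$$\sup_{s\leqslant t-\epsilon}\E|x_\epsilon(s)|^2\to0,\qquad\mbox{and therefore}\qquad\E\int_0^t|x_\epsilon|^2ds\to0 .$$

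On $[t-\epsilon,t]$, every integral in the equation for $x_\epsilon$ is $O(\sqrt\epsilon)$ in $L^2(\Omega)$, except $\int L\zeta_\epsilon dW$. So $\nu_\epsilon=(\E|x_\epsilon(t)|^2)^{1/2}$ satisfies $\limsup_{\epsilon\to0}\nu_\epsilon\leqslant K\delta^2$. Finally, $\xi_\epsilon$ is $\cF_t$-measurable and $\xi_\epsilon^2=1$. By linearity and (\ref{est}),
$$\lambda\leqslant\hat J_2(0,0;u_\epsilon)=\hat J_2(t,\xi_\epsilon x_\epsilon(t);u)+o(1)\leqslant\hat J_2(t,0;u)+K(\nu_\epsilon+\nu_\epsilon^2)+o(1).$$
Let $\epsilon\to0$, use $\delta\leqslant M$, and take the infimum over $u$. $\qquad\Box$

\begin{mythm}\label{thmC}
Let (H1)--(H2) hold. There are constants $K_0,K_2$, depending only on $M$, such that if
$$\lambda>K_0\|D_1\|_\infty^2,$$
then (\ref{RE}) has a solution on $[0,T]$, and $|P|\leqslant K_2/\lambda$. In this case the optimal control is $u=-R_P^{-1}\Gamma X$, with $X(0)=(x_0,0)$.
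\end{mythm}

{\it Proof.} Take $K_0\geqslant2K_1$ and put $\mu=\lambda/2>0$. By Proposition \ref{sign}, $\lambda(t)\geqslant\mu$ for all $t$. This remains true if $R_2$ is replaced by $R_2+\theta I$ with $\theta\geqslant0$. Let $\mathcal T$ be the set of those $\theta\geqslant0$ for which (\ref{RE}), with this replacement, has a solution on $[0,T]$. We show that $\mathcal T=[0,\infty)$.

{\it Step 1: bounds independent of $\theta$.} Let $\theta\in\mathcal T$, with solution $P$. In this step $g$ and $R_P$ are formed with $R_2+\theta I$. Proposition \ref{dual} gives $\mu\|u\|\leqslant\|g[0,u]\|$ on every interval $[t,T]$. Moreover $g[X_0,u]=g[X_0,0]+g[0,u]$, and $g[X_0,0]$ does not involve $\theta$. Therefore
\begin{equation}\label{coercive}
\mu\|u\|\leqslant\|g[X_0,u]\|+K|X_0| .
\end{equation}
Apply Proposition \ref{decouple} on $[t,T]$ with $f=0$. By (\ref{est}) and (\ref{coercive}),
$$|P(t)X_0|=|Y(t)|\leqslant K(1+\mu^{-1})|X_0| .$$
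Since $\lambda\leqslant K$, this gives $|P|\leqslant K_2/\lambda$. If we also take $K_0\geqslant2MK_2$, then $|P\cL|\leqslant\frac12$.

To bound $R_P^{-1}$, fix $s<T$ and a unit vector $e$. Apply Proposition \ref{decouple} on $[0,T]$ with $X_0=0$ and $f=\epsilon^{-1/2}e\,1_{[s,s+\epsilon]}$. As $\|f\|=1$, both $\sup|\varphi|$ and $\sup\E|X|^2$ stay bounded as $\epsilon\to0$, for this fixed $P$. So (\ref{ansatz}) gives $\E\int_s^{s+\epsilon}|u-R_P^{-1}f|^2d\sigma=O(\epsilon)$. By (\ref{coercive}),
$$\Big(\frac1\epsilon\int_s^{s+\epsilon}|R_P^{-1}e|^2d\sigma\Big)^{1/2}\leqslant\|u\|+O(\sqrt\epsilon)\leqslant\mu^{-1}+O(\sqrt\epsilon).$$
Use Lebesgue's differentiation theorem for a countable dense set of unit vectors $e$. Altogether,
\begin{equation}\label{bounds}
|P|\leqslant K_2/\lambda,\qquad|(I-P\cL)^{-1}|\leqslant2,\qquad|R_P^{-1}|\leqslant\mu^{-1}\quad\mbox{a.e.}
\end{equation}

{\it Step 2: $\mathcal T$ is open and closed in $[0,\infty)$.} It is open because solutions persist under perturbation. Let $\theta_j\in\mathcal T$ converge to $\theta$. By (\ref{bounds}), the corresponding solutions are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly. The two inverses in (\ref{bounds}) then converge in $L^\infty$, so the limit is a solution for $\theta$.

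{\it Step 3: $\mathcal T$ is nonempty.} With $\epsilon=1/\theta$, the inverse in the last term of (\ref{RE}) is
$$\epsilon\big(I+\epsilon(R_2+\cD^\top S\cD)\big)^{-1}.$$
So the equation depends regularly on $\epsilon$ at $\epsilon=0$, where that term disappears. For $P={\rm diag}(P_1,0)$ we have $P\bF_1P=P\cH P=P\cL P=0$. Thus $(I-P\cL)^{-1}=I+P\cL$, $S=P$ and $\cC_P^\top S\cC_P=\cC^\top P\cC$. The equation for $\epsilon=0$ is therefore solved by such a $P$, with $P_1$ given by the linear equation
$$\dot P_1+P_1\hat A+\hat A^\top P_1+\hat C^\top P_1\hat C+Q_2=0,\qquad P_1(T)=G_2 .$$
By continuous dependence, all large $\theta$ belong to $\mathcal T$.

Hence $0\in\mathcal T$. The formula for the optimal control follows from Propositions \ref{dual} and \ref{decouple} with $p_0=0$ and $f=0$. $\qquad\Box$

\vspace{1mm}

The case $D_1=0$ shows what remains of \cite[Theorem 4.2]{LS}.

\begin{mycor}\label{cor}
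Let (H1)--(H2) hold with $D_1=0$, and let Problem (SLQ)$_l$ be closed-loop solvable on $[0,T]$. For $0<\epsilon\leqslant1$, equation (\ref{RE}) with $R_2+\epsilon I$ in place of $R_2$ has a solution on $[0,T]$ bounded by $K/\epsilon$. The order $1/\epsilon$ cannot be improved.
\end{mycor}

{\it Proof.} We have $\lambda\geqslant0$, so the modified game has convexity constant at least $\epsilon$. Apply Theorem \ref{thmC} with $M+1$ in place of $M$. In Example \ref{ex} with $T=3$, formula (\ref{explicit}) with $r=1+\epsilon$ gives $P_1(2)=-(1+\epsilon)/\epsilon$. $\qquad\Box$

\vspace{1mm}

In particular, a counterexample with $D_1=0$ must have $\lambda=0$. This changes once the follower controls the diffusion. Consider $T=3$, $u_1=(u_{11},u_{12})\in\R^2$, and
\begin{equation}\label{game2}
\begin{gathered}
dx=(u_{11}+u_2)ds+\delta u_{12}dW,\\
J_1=\E\Big[\int_0^3|u_1|^2ds+x(3)^2\Big],\qquad J_2=\E\Big[r\int_0^3u_2^2ds-4x(3)^2\Big].
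\end{gathered}
\end{equation}

\begin{mythm}\label{thmD}
Let $0<\delta\leqslant\frac12$ and $(1+\delta^2)^{-1}<r\leqslant1$. The game (\ref{game2}) satisfies (H1)--(H2) with $M=4$, and the following hold.

(i) Its convexity constant is $\lambda=r-(1+\delta^2)^{-1}>0$.

(ii) It is closed-loop solvable on $[0,3]$, with the gain $\Theta(s)=[4r-3+(1-r)s]^{-1}$.

(iii) Equation (\ref{RE}) has no solution on $[2,3]$.

(iv) If $r<1$, then $\lambda>0$ and (iii) remain true for all games with the same dimensions and horizon whose coefficients are sufficiently close in $L^\infty$ to those of (\ref{game2}).
\end{mythm}

{\it Proof.} Here $P^1=1/(1+\tau)$ and $\hat R_1={\rm diag}(1,1+\delta^2P^1)$, which gives (H1)--(H2). Also
$$\hat C=H=\hat D=0,\qquad L=-\frac{\delta^2(1+\tau)}{1+\delta^2+\tau}.$$
With $y=P^1x+\eta$ and $z=\zeta/(1+\delta^2P^1)$, system (\ref{leader}) becomes
\begin{equation}\label{xy2}
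dx=(u-y)ds-\delta^2zdW,\qquad dy=zdW,\qquad y(T)=x(T).
\end{equation}

(i) Write $u(s)=m(s)+\int_0^sw(s,\sigma)dW(\sigma)$ with $m=\E u$. Integrate (\ref{xy2}) over $[0,3]$ and use the stochastic Fubini theorem. Comparing the means and the stochastic integrands in $x(3)=y(3)$ gives
$$4y(0)=x_0+\int_0^3m\,ds,\qquad(4+\delta^2-\sigma)z(\sigma)=\int_\sigma^3w(s,\sigma)ds .$$
Since $(4+\delta^2-\sigma)^2\geqslant4(1+\delta^2)(3-\sigma)$, the Cauchy--Schwarz inequality yields $4\|z\|^2\leqslant\|u-m\|^2/(1+\delta^2)$. As $\E x(3)^2=y(0)^2+\|z\|^2$, we obtain
\begin{equation}\label{split}
\hat J_2(0,x_0;u)\geqslant r\|m\|^2-\frac14\Big(x_0+\int_0^3m\,ds\Big)^2+\Big(r-\frac1{1+\delta^2}\Big)\|u-m\|^2,
\end{equation}
with equality for deterministic $u$. Now $\frac14(\int_0^3m\,ds)^2\leqslant\frac34\|m\|^2$ and $\frac34<(1+\delta^2)^{-1}$. Thus $\lambda\geqslant r-(1+\delta^2)^{-1}$.

For the reverse inequality take $u=(W(t)-W(t-\epsilon))1_{[t,3]}$ with $t=2-\delta^2$, and $x_0=0$. Then $\|u\|^2=(1+\delta^2)\epsilon$, $y(0)=0$ and $4\|z\|^2=\epsilon+o(\epsilon)$. Let $\epsilon\to0$.

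(ii) By (\ref{split}), the optimal control is deterministic and constant. Minimizing $3rm^2-\frac14(x_0+3m)^2$ gives $m=x_0/(4r-3)$. Then $y=rm$ and $x(s)=x_0+(1-r)ms$, so that $u=\Theta x$.

Put $\rho=r\Theta>0$. We have $\dot\rho=\rho^2-\rho\Theta$ and $\rho(3)=1$. For $u=\Theta x+v$, the substitution $\phi=y-\rho x$, $\psi=(1+\delta^2\rho)z$ turns (\ref{xy2}) into
\begin{equation}\label{phi2}
d\phi=\rho(\phi-v)ds+\psi dW,\qquad\phi(T)=0,
\end{equation}
followed by a linear SDE for $x$. So the closed-loop system has a unique solution.

(iii) Since $\cC=\cH=0$ and $\cD=0$, the differential equation (\ref{RE}) is the one solved by (\ref{explicit}). We have $\Delta=r>0$ at $\tau=0$ and $\Delta=4(r-1)\leqslant0$ at $\tau=1$. So $P_1$ blows up at some $\tau_*\in(0,1]$.

(iv) The solution $P^1$ and the coefficients of (\ref{leader}) depend continuously on the data in $L^\infty$. By the linear estimates, so does the quadratic form $\hat J_2(0,0;\cdot)$, in operator norm. Thus $\lambda>0$ persists.

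To see that the pole persists, we pass to coordinates in which it is a regular point (compare \cite{HJX}). For $P_4\neq0$ let
\begin{gather*}
\Pi_1=P_1-\frac{P_2^2}{P_4},\qquad\Pi_2=\frac{P_2}{P_4},\qquad\Pi_4=-\frac1{P_4},\\
\Pi=\begin{pmatrix}\Pi_1&\Pi_2\\\Pi_2&\Pi_4\end{pmatrix},\qquad
\mathbb X=\begin{pmatrix}1&0\\-\Pi_2&-\Pi_4\end{pmatrix},\qquad
\mathbb Y=\begin{pmatrix}\Pi_1&\Pi_2\\0&1\end{pmatrix}.
\end{gather*}
Then
$$P\mathbb X=\mathbb Y,\qquad\mathbb X^\top\dot P\mathbb X=\mathbb X^\top\dot{\mathbb Y}-\mathbb Y^\top\dot{\mathbb X}=\dot\Pi,\qquad S=\mathbb Y(\mathbb X-\cL\mathbb Y)^{-1}.$$
Multiply (\ref{RE}) by $\mathbb X^\top$ on the left and by $\mathbb X$ on the right. For any coefficients, the result is an equation for $\Pi$ whose right side is a polynomial in the entries of $\mathbb X,\mathbb Y,S$ and $R_P^{-1}$. It is regular wherever $\mathbb X-\cL\mathbb Y$ and $R_P$ are invertible. Where in addition $\Pi_4\neq0$, it is equivalent to (\ref{RE}).

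For (\ref{game2}) we have $R_P=r$, and (\ref{explicit}) gives
$$\Pi_1=-\frac4{(1+\tau)^2},\qquad\Pi_2=-\frac4{1+\tau},\qquad\Pi_4=\frac\Delta\tau .$$
For $0<\tau\leqslant1$,
$$-\det(\mathbb X-\cL\mathbb Y)=\Pi_4+2L\Pi_2+L^2\Pi_1=\frac{(1+\tau)^2}{\tau}\Big[r-\frac{4\tau}{(1+\delta^2+\tau)^2}\Big]>0 .$$
So $\Pi$ solves the regular equation on this whole range, including $\tau_*$ by continuity.

Fix $\tau_1\in(0,\tau_*)$. The matrix $I-P\cL$ is invertible for $0\leqslant\tau\leqslant\tau_1$. Indeed, its determinant is $1$ at $\tau=0$ and equals $\det(\mathbb X-\cL\mathbb Y)/\det\mathbb X$ otherwise. Apply continuous dependence to $P$ for $\tau\in[0,\tau_1]$, and then to $\Pi$ for $\tau\in[\tau_1,1]$. Since $r<1$, the perturbed $\Pi_4$ is positive at $\tau=\tau_1$ and negative at $\tau=1$. At its first zero, the perturbed $P_4=-1/\Pi_4$ blows up. By uniqueness, the perturbed equation has no solution on $[2,3]$. $\qquad\Box$

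\vspace{1mm}

For $r=1$ we have $\lambda=\delta^2/(1+\delta^2)\geqslant\frac45\delta^2$. Together with Theorem \ref{thmC}, this proves (\ref{threshold}). Finally, a convexity constant of order $\delta^2$ is compatible with any prescribed compact set of exceptional times.

\begin{mypro}
Take the game constructed in Theorem \ref{thmA}, with $C=0$. Give the follower a second control as in (\ref{game2}), so that $B_1=(1,0)$, $D_1=(0,\delta)$ and $R_1=I$. There is $k_\Sigma>0$ such that the following holds for all small $\delta>0$. We have $\lambda\geqslant k_\Sigma\delta^2$, the game is closed-loop solvable on $[t,T]$ for $t\in[0,T)\setminus\Sigma$, and $V_2(t,x_0)=-\infty$ for $t\in\Sigma$ and $x_0\neq0$.
\end{mypro}

{\it Proof.} The state equation is now (\ref{xy2}). The drifts of $x^2$ and $xy$ acquire the terms $\delta^4z^2$ and $-\delta^2z^2$. So (\ref{square}) holds with $(c-2b\delta^2+a\delta^4)z^2$ as its last integrand. We have $b<-1$, and $a$ is bounded below because $a=1/\tau$ on $[t_2,T)$. Hence $c-2b\delta^2+a\delta^4\geqslant\delta^2$ for small $\delta$.

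The trajectories (\ref{traj}) have $z=0$ and are unaffected. Thus the values and the optimal gains are as before. The closed-loop systems are uniquely solvable by (\ref{phi2}), since $\rho>0$.

It remains to bound $\lambda$. Let $J=\hat J_2(0,0;u)$ and $w=u+ax+by$. Then
$$J\geqslant c(0)y(0)^2+\|w\|^2+\delta^2\|z\|^2,\qquad c(0)>0 .$$
On $[0,t_2]$, the system $dx=[w-ax-(1+b)y]ds-\delta^2zdW$, $dy=zdW$ has bounded coefficients. Hence $\E\int_0^{t_2}x^2ds\leqslant K'\delta^{-2}J$, with $K'$ independent of $\delta$ and $u$. Since $G_2=0$ and $Q_2=0$ on $[t_2,T]$,
$$\|u\|^2=J-\E\int_0^{t_2}Q_2x^2ds\leqslant\big(1+K'\|Q_2\|_\infty\delta^{-2}\big)J .$$
This proves the bound on $\lambda$. $\qquad\Box$

\section{Concluding remarks}

With indefinite weights, closed-loop solvability of the leader's problem does not imply solvability of the Riccati equation, and it is not inherited by later initial times. If the follower does not control the diffusion, the necessary condition survives in the regularized form of Corollary \ref{cor}. In general, the convexity needed to guarantee a Riccati solution has exact order $\|D_1\|_\infty^2$. We have not determined the best constant in (\ref{threshold}). The openness in Theorem \ref{thmD} (iv) concerns uniform convexity and blow-up; we do not claim that all the nearby games are closed-loop solvable.

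Proposition \ref{sign} has no mean-field analogue. In Example \ref{ex}, take $C=0$ and $T>1$, and replace the leader's terminal cost by $-4(\E x(T))^2$. Since $\E x(T)=(x_0+\E\int_t^Tu\,ds)/(1+T-t)$, we get
$$\lambda(t)=1-\frac{4(T-t)}{(1+T-t)^2}.$$
So $\lambda(T-1)=0$, although $D_1=0$ and $\lambda(0)\to1$ as $T\to\infty$.

\begin{thebibliography}{99}

\bibitem{BCS} A. Bensoussan, S. Chen, S. P. Sethi, The maximum principle for global solutions of stochastic Stackelberg differential games, {\it SIAM J. Control Optim.}, 53, 1956--1981, 2015.

\bibitem{Ber} P. Bernhard, Linear-quadratic, two-person, zero-sum differential games: necessary and sufficient conditions, {\it J. Optim. Theory Appl.}, 27, 51--69, 1979.

\bibitem{Eng} J. C. Engwerda, On the open-loop Nash equilibrium in LQ-games, {\it J. Econom. Dynam. Control}, 22, 729--762, 1998.

\bibitem{HJX} M. Hu, S. Ji, X. Xue, Linear quadratic problems for fully coupled forward-backward stochastic control systems, arXiv:1902.09758.

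\bibitem{LS} Z. Li, J. Shi, Linear quadratic Stackelberg stochastic differential games: closed-loop solvability, arXiv:2012.14599.

\bibitem{LS2} Z. Li, J. Shi, Linear quadratic leader-follower stochastic differential games: closed-loop solvability, arXiv:2107.05240.

\bibitem{LS3} Z. Li, J. Shi, Closed-loop solvability of linear quadratic mean-field type Stackelberg stochastic differential games, arXiv:2303.07544.

\bibitem{LZ} A. E. B. Lim, X. Y. Zhou, Linear-quadratic control of backward stochastic differential equations, {\it SIAM J. Control Optim.}, 40, 450--474, 2001.

\bibitem{LMW} Q. L\"u, B. Ma, H. Wang, Stackelberg stochastic linear-quadratic differential games: a closed-loop equilibrium approach, arXiv:2604.22317.

\bibitem{SC} M. Simaan, J. B. Cruz, Jr., On the Stackelberg strategy in nonzero-sum games, {\it J. Optim. Theory Appl.}, 11, 533--555, 1973.

\bibitem{SLY} J. Sun, X. Li, J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, {\it SIAM J. Control Optim.}, 54, 2274--2308, 2016.

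\bibitem{SWW} J. Sun, H. Wang, J. Wen, Zero-sum Stackelberg stochastic linear-quadratic differential games, arXiv:2109.14893.

\bibitem{SWX} J. Sun, Z. Wu, J. Xiong, Indefinite backward stochastic linear-quadratic optimal control problems, arXiv:2104.04747.

\bibitem{SY} J. Sun, J. Yong, Linear quadratic stochastic differential games: open-loop and closed-loop saddle points, {\it SIAM J. Control Optim.}, 52, 4082--4121, 2014.

\bibitem{WYZ} H. Wang, J. Yong, C. Zhou, Optimal controls for forward-backward stochastic differential equations: time-inconsistency and time-consistent solutions, arXiv:2209.08994.

\bibitem{Yong} J. Yong, A leader-follower stochastic linear quadratic differential game, {\it SIAM J. Control Optim.}, 41, 1015--1041, 2002.

\end{thebibliography}

\end{document}
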